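# A single sampled feedback attains the optimal order of predefined performance for saturated integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predefined performance problem under sampling is studied for a chain of $n$ integrators with a bounded actuator, an uncertain time-varying input gain and a bounded matched perturbation. The state is sampled without noise, and the bounds of the gain are known. For $n=1$, the sufficient sampling condition of Ovalle, Gonzalez, Fridman and Haimovich is replaced by a necessary and sufficient one, which allows periods more than four times longer. For every $n$, the smallest attainable width of the predefined set is determined, up to factors depending only on $n$, in terms of the sampling period, the actuator capacity, the gain bounds and the perturbation bound. The lower estimate holds for all deterministic causal controllers under uniform sampling. The upper estimate is attained by one explicit continuous static feedback that does not use the perturbation bound. For every positive bound below the actuator capacity, it drives every initial state in finite time into a positively invariant set of optimal order. For $n=2$, the exact leading constant is also found as the actuator margin vanishes.

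*Key words:* sliding-mode control; sampled-data control; actuator saturation.

## 1 Introduction

A predefined performance controller must keep an output inside a band $(-\varepsilon,\varepsilon)$ chosen beforehand. Barrier-function adaptive sliding-mode controllers (BFASMC) do so in continuous time without knowing a bound of the perturbation, both for relative degree one [2] and for higher relative degree [3].

Ovalle, Gonzalez, Fridman and Haimovich [1] showed that no controller can give this guarantee under sampling. They therefore posed the predefined performance problem under sampling (PPPS), in which the actuator has a finite capacity $c$. Their main theorem concerns a first-order plant with input gain in $[g_1,g_2]$. It gives convergence of a saturated BFASMC to an invariant final set when the sampling period satisfies
$$g_2\tau<\frac{\varepsilon}{(1+c)^2}.\tag{1}$$
(This is the inequality derived in their proof; see Remark 1.) The result does not say whether (1) is necessary, whether another controller can do better, or what happens for higher relative degree.

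Three lines of work bear on these questions.

- **Discretized sliding modes.** Homogeneous controllers have accuracy $O(\tau^n)$, with constants depending on the plant bounds and on the design [4]. For a first-order plant with unit gain and perturbation bound $\vartheta$, the implicit relay has accuracy $\tau\vartheta$ [5]. For known gain and Lipschitz perturbations, optimal accuracy is available for relative degree one [6]. Optimal orders in $\tau$ are available for relative degree two with unrestricted input [7].
- **Funnel control.** Sufficient sampling rates and input levels are known for plants more general than those treated here [8, 9]. The bounds of [9] are described there as conservative, and an input limit fixed in advance is left open. In continuous time, [10] compares the minimal input of a second-order plant with a sufficient one.
- **Bounded control of integrator chains.** Nested saturations stabilize such chains globally [11], also under sampling [12], and low-gain designs keep the state bounded for several classes of perturbations [13].

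To the best of the author's knowledge, the joint dependence of the attainable accuracy on the period, the actuator margin and the gain uncertainty has not been determined. This paper shows that, for a chain of $n$ integrators with exactly sampled state and maximal admissible perturbation $\bar\delta<c$, the smallest width is
$$\varepsilon\asymp g_2\,\bar\delta\,\tau^n\left(\frac{g_2}{g_1}\cdot\frac{c}{c-\bar\delta}\right)^{n-1},\tag{2}$$
with explicit constants that depend only on $n$. The contributions are:

- A proof that a quadratic restriction like (1) is unavoidable for the barrier law of [1] when $\bar\delta\ge1$ (Proposition 1).
- The lower estimate in (2), for all deterministic causal controllers under uniform sampling (Theorem 1).
- The exact solvability condition $g_2\tau\bar\delta\le\varepsilon$ for $n=1$ (Theorem 2), and the exact leading constant as $\bar\delta\to c$ for $n=2$ (Proposition 2).
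- The main result: for every $n\ge2$, one static feedback attains the upper estimate in (2) globally, in finite time, and for all perturbation bounds in $(0,c)$ at once (Theorem 3).

## 2 Motivation and Fundamental Limits

### 2.1 Considered System

Let $n\ge1$ and consider
$$\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=g(t)\,\bigl(u+\delta(t)\bigr).\tag{3}$$
The output is $x_1$. The plant of [1] corresponds to $n=1$.

**Assumption 1.**

- The functions $g$ and $\delta$ are measurable, with $0<g_1\le g(t)\le g_2$ and $|\delta(t)|\le\vartheta<c$. Such a pair is called *$\vartheta$-admissible*.
- The state is measured at instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\le\tau$. Sampling is *uniform* if $t_k=k\tau$.
- On $[t_k,t_{k+1})$ the input is a constant $u_k\in[-c,c]$.

The positive results below also cover functions $g(t,x)$ and $\delta(t,x)$ with the same bounds, by evaluating them along a solution.

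A controller is *causal* if $u_k$ is a deterministic function of $k$ and $x|_{[0,t_k]}$. A set $\mathcal F$ is *invariant* if, for all $\vartheta$-admissible pairs, $x(t_k)\in\mathcal F$ implies $x(t)\in\mathcal F$ for all real $t\ge t_k$. It is *reached in finite time* if every solution, from every initial state, lies in $\mathcal F$ at some sampling instant.

**Problem 1 (PPPS).** Let $\varepsilon>0$, $\bar\delta\in(0,c)$ and a uniform period $\tau$ be given. Find a feedback $u_k=\kappa(t_k,x(t_k))$ that has, for each $\vartheta\in(0,\bar\delta)$, a nonempty compact invariant set $\mathcal F\subset\{|x_1|<\varepsilon\}$, called a final set. For $n=1$, $\mathcal F$ must be a symmetric interval, as in [1].

Write $\operatorname{sat}r=\max\{-1,\min\{r,1\}\}$ and
$$h=g_2\tau,\qquad B_j(\vartheta)=h\vartheta\left(\frac{hc}{g_1(c-\vartheta)}\right)^{j}.$$
The right-hand side of (2) is $B_{n-1}(\bar\delta)$. The change of units
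$$t\to\frac{g_1t}{h},\qquad x_{n-j}\to\frac{x_{n-j}}{hc\,(h/g_1)^j},\qquad (u,\delta)\to\frac{(u,\delta)}c,\qquad g\to\frac g{g_1}\tag{4}$$
preserves (3). In these *normalized units*,
$$c=g_1=h=1,\qquad \tau\le1,\qquad \mu:=1-\vartheta\in(0,1],\qquad B_j=\vartheta\mu^{-j}.$$

### 2.2 Barrier-Function Control under Sampling

Let $n=1$, in the original units. The controller of [1] is $u_k=-f(x(t_k))$, where $f$ is odd and
$$f(x)=\frac{x}{\varepsilon-x}\ \text{ on }[0,x_c],\qquad f(x)=c\ \text{ for }x\ge x_c,\qquad x_c=\frac{\varepsilon c}{1+c}.\tag{5}$$
The interval $[-x_c,x_c]$ is the unsaturated region, from which [1] starts its invariance analysis. Define
$$\psi(\vartheta)=\max_{0\le v\le\vartheta}(1+v)(\vartheta-v)=\begin{cases}\vartheta,&\vartheta\le1,\\ (1+\vartheta)^2/4,&\vartheta\ge1.\end{cases}$$

**Proposition 1.** If (5) solves the PPPS, then $h\psi(\bar\delta)\le\varepsilon$. It solves the PPPS with final sets containing $[-x_c,x_c]$ if and only if
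$$h\psi(\bar\delta)\le\varepsilon\quad\text{and}\quad h(c+\bar\delta)\le\varepsilon+x_c.\tag{6}$$

*Proof.* The states reachable from $x$ within one period are $x+\gamma(d-f(x))$, with $0\le\gamma\le h$ and $|d|\le\vartheta$. Hence $[-r,r]$ is invariant exactly when
$$\Phi_\pm(x):=\pm\bigl(x-hf(x)\bigr)+h\vartheta\le r\quad\text{for all }x\in[0,r].$$
For $x\in[0,x_c]$ and $v=f(x)$ one has $\varepsilon-x=\varepsilon/(1+v)$. Thus $\Phi_+(x)<\varepsilon$ is equivalent to $h(1+v)(\vartheta-v)<\varepsilon$.

Suppose that $[-r,r]$ is invariant and $r<\varepsilon$. From $\Phi_+(r)\le r$ we get $f(r)\ge\vartheta$. So every $v\in[0,\vartheta]$ is a value of $f$ on $[0,r]$, and $h\psi(\vartheta)<\varepsilon$. If $r\ge x_c$, then also $\Phi_-(x_c)<\varepsilon$, that is, $h(c+\vartheta)<\varepsilon+x_c$.

Conversely, assume these two strict inequalities. Then $\Phi_+<\varepsilon$ on $[0,\varepsilon]$, because $\Phi_+(x)<x$ wherever $f(x)>\vartheta$. The function $\Phi_-$ is convex on $[0,x_c]$, decreases beyond $x_c$, and satisfies $\Phi_-(0)=\Phi_+(0)$. Hence $\Phi_-<\varepsilon$ too. Take $r$ to be the largest of $x_c$ and the maxima of $\Phi_\pm$ on $[0,\varepsilon]$.

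Finally, the strict inequalities hold for all $\vartheta<\bar\delta$ exactly when (6) holds. ∎

**Remark 1.** The statements in [1] print the condition $\tau<\varepsilon/(g_2c+1)^2$, whereas their proof derives (1). The printed form is not sufficient in general. The values $g_2=0.01$, $c=100$, $\bar\delta=99$, $\tau=\varepsilon/5$ satisfy it, but give $h\psi(\bar\delta)=5\varepsilon$. Both forms imply $hc<\varepsilon/4$.

### 2.3 Unattainable Accuracies under Sampling

The next result limits every causal controller, including those that have memory and know $\vartheta$.

**Theorem 1.** Let Assumption 1 hold with uniform sampling and $0<\vartheta<c$. For every causal controller and every initial state there is a $\vartheta$-admissible pair, constant on each sampling interval, such that
$$\limsup_{t\to\infty}|x_n(t)|\ge B_0(\vartheta),\qquad \limsup_{t\to\infty}|x_{n-j}(t)|\ge\frac{B_j(\vartheta)}{2(4j)^j}\quad(1\le j<n).$$

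*Proof.* Use normalized units. Fix $(g,\delta)$ up to some instant $t_l$, and consider all admissible continuations that are constant on sampling intervals. Let $a\in[0,\infty]$ be the supremum of $|x_n(t_k)|$ over these continuations and over $k\ge l$.

At any such sample, the choice $g=g_2$, $\delta=\pm\vartheta$ gives $x_n(t_{k+1})=x_n(t_k)+u_k\pm\vartheta$. Therefore
$$|x_n(t_k)+u_k|+\vartheta\le a.$$
It follows that $a\ge\vartheta$ and $|u_k|\le\min\{1,2a-\vartheta\}$. Put $b=\min\{a,(1+\vartheta)/2\}\in[\vartheta,1]$. Then, along every continuation,
$$|u_k|-\vartheta\le2(b-\vartheta)\le2\mu b\qquad(k\ge l).$$

Given $\eta\in(0,\vartheta/2)$, choose a continuation and a sample with $|x_n(t_k)|\ge b-\eta$. Suppose that $x_n(t_k)>0$; the other sign is symmetric. From $t_k$ on, take $g=1$ and $\delta=\vartheta$. Then $\dot x_n\ge-2\mu b$, so
$$x_n(t_k+r)\ge b(1-2\mu r)-\eta\qquad(r\ge0).$$
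For $j\ge1$, the $j$-th forward difference of $x_{n-j}$ at $t_k$ with step $\sigma=1/(2\mu j)$ equals
$$\int_{[0,\sigma]^j}x_n(t_k+r_1+\dots+r_j)\,dr_1\cdots dr_j\ \ge\ \sigma^j\left(\frac b2-\eta\right).$$
The same difference is at most $2^j$ times the maximum of $|x_{n-j}|$ on $[t_k,t_k+1/(2\mu)]$. That maximum is therefore at least $(\vartheta/2-\eta)(4j\mu)^{-j}$. Moreover, $|x_n(t_k)|\ge\vartheta-\eta$.

Stop this continuation at a sampling instant after $t_k+1/(2\mu)$ and repeat the construction with $\eta$ halved. Concatenating the pieces gives the required pair. ∎

**Remark 2.** The proof uses both gain bounds. The threat of the high gain forbids strong corrections, and the low gain then makes the remaining corrections slow. This is why the ratio $g_2/g_1$ stays in (2) however large the capacity is.

## 3 The PPPS for First- and Second-Order Systems

The controllers below all have the form $u_k=-\operatorname{sat}s(t_k)$ in normalized units, where $s=x_n-w$ for a suitable $w$. They share one estimate.

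**Lemma 1.** Let Assumption 1 hold in normalized units, with $s=x_n-w$ and $u_k=-\operatorname{sat}s(t_k)$. For $t\in[t_k,t_{k+1}]$ and $a\in[\vartheta,1]$,
$$|s(t)|\le\max\{|s(t_k)|,a\}-(a-\vartheta)(t-t_k)+|w(t)-w(t_k)|.\tag{7}$$
Also, for either sign,
$$\pm x_n(t)\le\max\{\pm x_n(t_k),\,1\pm w(t_k)\}-\mu(t-t_k).\tag{8}$$

*Proof.* Put $\gamma=\int_{t_k}^tg$, so that $t-t_k\le\gamma\le1$. The map $\chi(r)=r-\gamma\operatorname{sat}r$ is odd and nondecreasing, and
$$\bigl|x_n(t)-w(t_k)-\chi(s(t_k))\bigr|\le\gamma\vartheta.$$
With $M=\max\{\pm s(t_k),a\}$ we have $\pm\chi(s(t_k))\le\chi(M)\le M-\gamma a$. Hence
$$\pm\bigl(x_n(t)-w(t_k)\bigr)\le\max\{\pm s(t_k),a\}-(a-\vartheta)(t-t_k).$$
This gives (7), and for $a=1$ it is (8). ∎

The following observation will be used repeatedly. Suppose that, for some $\alpha>0$ and all $k\ge l$, a function $\phi$ satisfies
$$\phi(t)\le\max\{L,\ \phi(t_k)-\alpha(t-t_k)\}\quad\text{on }[t_k,t_{k+1}].\tag{9}$$
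Then $\phi\le L$ holds at a sampling instant no later than $t_l+\tau+\max\{\phi(t_l)-L,0\}/\alpha$, and it holds for all later times.

### 3.1 First-Order Systems

**Theorem 2.** Let $n=1$. The PPPS is solvable if and only if
$$g_2\tau\bar\delta\le\varepsilon.\tag{10}$$
In that case it is solved by
$$u_k=-c\operatorname{sat}\frac{x(t_k)}{hc}.\tag{11}$$
Under Assumption 1 and (11), with uniform or nonuniform sampling, $[-r,r]$ is invariant for every $r\ge h\vartheta$ and is reached in finite time for every $r>h\vartheta$.

*Proof.* In normalized units, (11) corresponds to $w=0$. Estimate (7) with $a=\min\{r,1\}$ proves the last assertion. If (10) holds and $\vartheta<\bar\delta$, any $r\in[h\vartheta,\varepsilon)$ gives a final set.

Conversely, start a solution in a final set. Theorem 1 gives $h\vartheta<\varepsilon$ for every $\vartheta<\bar\delta$, which is (10). ∎

**Remark 3.** Law (11) is the implicit relay of [5], tuned for the largest gain. Theorem 2 shows that it is optimal under a time-varying uncertain gain. Condition (10) enlarges the bound (1) by the factor $(1+c)^2/\bar\delta>4$.

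Theorem 2 also strengthens the convergence statement of [1]. The final set used there is $|x|\le\varepsilon\vartheta/(1+\vartheta)$, and it is approached asymptotically. With (11) it is invariant and reached in finite time whenever $h(1+\vartheta)<\varepsilon$, in particular under (1).

### 3.2 Second-Order Systems

The margin $c-\bar\delta$ does not appear in (10). For $n=2$ it governs the attainable width.

**Proposition 2.** Let $n=2$ and
$$\varepsilon_-=\frac{(h\bar\delta)^2}{g_1(c-\bar\delta)}+\frac{h\bar\delta\tau}{2},\qquad \varepsilon_+=\frac{(hc)^2}{g_1(c-\bar\delta)}+hc\tau.$$
The PPPS is solvable if $\varepsilon>\varepsilon_+$ and unsolvable if $\varepsilon<\varepsilon_-$. With the other parameters fixed, $\varepsilon_+/\varepsilon_-\to1$ as $\bar\delta\to c$.

*Proof.* Use normalized units.

*Solvability.* Take $\vartheta=\bar\delta$, so that $\rho:=\varepsilon_+=\tau+1/\mu$. Let $w=-x_1/\rho$, and introduce the usual braking position
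$$E(x)=x_1+\frac{\max\{x_2,0\}^2}{2\mu}.$$
The set $\{E(x)\le\rho,\ E(-x)\le\rho\}$ is compact, contains the origin and lies in $\{|x_1|\le\rho\}$. Let $x(t_k)$ belong to it, and put $q=1-x_1(t_k)/\rho\in[0,2]$.

If $x_2(t_k)\ge q$, then $u_k=-1$, so $\dot x_2\le-\mu$ and $\dot E\le0$ on $[t_k,t_{k+1}]$. Otherwise (8) gives $x_2\le q$ on that interval, and
$$E\le\rho(1-q)+\tau q+\frac{q^2}{2\mu}\le\rho.$$
By symmetry the same holds for $E(-x)$, so the set is invariant.

*Unsolvability.* Suppose that the PPPS is solved, and fix $\vartheta\in(0,\bar\delta)$. Start in a final set and take $g\equiv g_2$, $\delta\equiv-\vartheta$. Denote the samples by $(y_k,v_k)$. The sequence $y_k$ is bounded and $y_{k+1}-y_k=\tau(v_k+v_{k+1})/2$, so $\limsup v_k\ge0$.

Now change $\delta$ to $+\vartheta$ from $t_{k-1}$ on, and change $g$ to $1$ from $t_k$ on. The input $u_{k-1}$ is unaffected, so the state at $t_k$ becomes $(y_k+\vartheta\tau,\ v_k+2\vartheta)$. Afterwards $\dot x_2\ge-\mu$. Evaluating $x_1$ at $t_k+2\vartheta/\mu$ gives
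$$\varepsilon\ge-\varepsilon+\vartheta\tau+\frac{2\vartheta^2}{\mu}+\frac{2\vartheta}{\mu}v_k.$$
Taking the upper limit in $k$ and then letting $\vartheta\to\bar\delta$ yields $\varepsilon\ge\varepsilon_-$. ∎

## 4 Modifying the Adaptation

The feedback of Proposition 2 is tuned to a single margin, and only invariance was proved for it. This section removes both restrictions for every $n\ge2$.

A BFASMC raises its gain as the error grows, and sampling limits this mechanism. Here the gain acting on the sliding variable is fixed, and the *time constant of the sliding surface* grows instead.

Work in normalized units. Let $m=n-1$ and $z=(x_1,\dots,x_m)$. For $\theta>0$ define $p(z,\theta)\in\mathbb R^m$ by
$$p_j=\sum_{l=0}^{j}\binom jl\theta^{-l-1}x_{m-l},\qquad j=0,\dots,m-1.$$
With $|p|$ the Euclidean norm and $\Theta_0=36m^{3/2}$, the controller is
$$\Theta(z)=\min\{\theta\ge\Theta_0:\ |p(z,\theta)|\le2\},\qquad s=\sum_{l=0}^{m}\binom ml\frac{x_{n-l}}{\Theta(z)^l},\qquad u_k=-\operatorname{sat}s(t_k).\tag{12}$$
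Through (4) it uses $c$, $g_1$, $g_2$ and $\tau$. It does not use $\vartheta$, $\bar\delta$ or $\varepsilon$.

**Remark 4.** For constant $\Theta$, (12) is the boundary-layer controller on the classical surface $(d/dt+1/\Theta)^mx_1=0$ [14]. Defining a time scale implicitly through a family of ellipsoids is the idea of Korobov's controllability function [15], of scheduled low-gain feedback [16, 17], and of implicit Lyapunov functions [18]. Here that idea schedules the surface, which lets the whole actuator capacity act against the perturbation.

From now on $p$ means $p(z,\Theta(z))$. Since $\sum_{j=l}^{m-1}\binom jl=\binom m{l+1}$, we have $s=x_n-w$ with $w=-\sum_jp_j$. Binomial inversion gives $\Theta^{-l-1}x_{m-l}=\sum_j(-1)^{l-j}\binom ljp_j$. Consequently,
$$|w|\le\sqrt m\,|p|\le2\sqrt m,\qquad |x_{n-j}|\le\tfrac12(2\Theta)^j|p|\quad(1\le j\le m).\tag{13}$$

**Lemma 2.** The function $\Theta$ is well defined and locally Lipschitz. Along any solution of (3), almost everywhere while $|x_n|\le3\sqrt m$,
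$$|\dot\Theta|\le4m,\qquad|\dot w|\le\frac{9m^{3/2}}{\Theta},\tag{14}$$
and
$$\dot\Theta\le-\frac1{10m}\quad\text{if }\Theta>\Theta_0\text{ and }|s|\le\tfrac32.\tag{15}$$

*Proof.* Define the matrix $D$ by $(Dp)_j=(j+1)p_j-jp_{j-1}$, with $p_{-1}=0$. Then $\|D\|\le2m$ and $\sum_j(Dp)_j=mp_{m-1}$. Expanding the squares shows that
$$Q:=2p^\top Dp=|p|^2+mp_{m-1}^2+\sum_{j=1}^{m-1}j(p_j-p_{j-1})^2.$$

The identity $j\binom{j-1}l=(j-l)\binom jl$ gives $\theta\,\partial_\theta p=-Dp$. Hence $\theta\,\partial_\theta|p|^2=-Q<0$ for $z\ne0$. As $\theta$ increases from $0$ to $\infty$, $|p(z,\theta)|$ therefore decreases from $\infty$ to $0$. The root of $|p(z,\theta)|=2$ is unique and depends smoothly on $z\neq0$. The function $\Theta$ is the maximum of this root and $\Theta_0$, and it equals $\Theta_0$ near $z=0$. So it is locally Lipschitz.

Using $\sum_{i<j}\binom il=\binom j{l+1}$, differentiation along (3) gives
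$$\Theta\dot p_j=x_n+\sum_{i<j}p_i-\dot\Theta\,(Dp)_j.$$
Summing over $j$, first with weights $2p_j$ and then with weights $1$, yields
$$\Theta\frac d{dt}|p|^2=s^2-x_n^2-|p|^2-\dot\Theta Q,\tag{16}$$
$$-\Theta\dot w=mx_n+\sum_i(m-1-i)p_i-\dot\Theta\,mp_{m-1}.\tag{17}$$

Almost everywhere on $\{\Theta=\Theta_0\}$ one has $\dot\Theta=0$. Where $\Theta>\Theta_0$, one has $|p|=2$, so
$$\dot\Theta=\frac{s^2-x_n^2-4}{Q},\qquad \max\{4,\ 4\sqrt m\,|p_{m-1}|\}\le4+mp_{m-1}^2\le Q\le16m.$$
The numerator has modulus at most $|w^2-4|+2|w||x_n|\le16m$. Thus $|\dot\Theta|\le4m$ and $|\dot\Theta\,mp_{m-1}|\le4m^{3/2}$. The first two terms on the right of (17) are bounded by $3m^{3/2}$ and by $m^{3/2}|p|\le2m^{3/2}$. This proves (14).

If $|s|\le3/2$, the numerator is at most $-7/4$. Then $\dot\Theta\le-7/(64m)$, which implies (15). ∎

**Theorem 3.** Let $n\ge2$ and $m=n-1$. Consider (3) under Assumption 1, with uniform or nonuniform sampling, and apply (12) through the change of units (4). For every $\vartheta\in(0,c)$ there is a compact invariant neighborhood $\mathcal F_\vartheta$ of the origin that is reached in finite time. In the original units, on $\mathcal F_\vartheta$,
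$$|u|\le2\vartheta,\qquad|x_n|\le6\sqrt m\,B_0(\vartheta),\qquad|x_{n-j}|\le2\bigl(170m^{3/2}\bigr)^jB_j(\vartheta)\quad(1\le j\le m).\tag{18}$$
If $\delta\equiv0$, the origin is globally asymptotically stable.

*Proof.* Use normalized units and write $s_k=s(t_k)$. The proof has four steps.

*Step 1: the last coordinate.* By (13), $1+|w|\le3\sqrt m$. Estimate (8) then shows that $\phi=|x_n|$ satisfies (9) with $L=3\sqrt m$ and $\alpha=\mu$. So the strip $\mathcal S=\{|x_n|\le3\sqrt m\}$ is invariant and is reached in finite time. In $\mathcal S$, Lemma 2 applies and $|s|\le5\sqrt m$.

*Step 2: a final set for every margin.* Define
$$V=\Theta+\frac{9m}{\mu}\max\{|s|,1\},\qquad V_*=\frac{85m^{3/2}}{\mu}.$$
Let $x(t_k)\in\mathcal S$ and $t\in[t_k,t_{k+1}]$, and suppose that $V(t)>V_*$.

The second term of $V$ is at most $45m^{3/2}/\mu$, so $\Theta(t)>40m^{3/2}/\mu$. Since $|\dot\Theta|\le4m$ and $t-t_k\le1$, we get $\Theta>\Theta_0/\mu\ge\Theta_0$ on all of $[t_k,t]$. By (14), $|\dot w|\le\mu/4$ there. Estimate (7) with $a=1$ gives
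$$|s(t')|\le\max\{|s_k|,1\}-\frac\mu2(t'-t_k),\qquad t'\in[t_k,t].\tag{19}$$

Case 1: $|s_k|\le3/2$. By (19), $|s|\le3/2$ on $[t_k,t]$, and the second term of $V$ is no larger at $t$ than at $t_k$. By (15), $\Theta$ decreases by at least $(t-t_k)/(10m)$.

Case 2: $|s_k|>3/2$. The right-hand side of (19) exceeds $1$, so the second term of $V$ decreases by at least $\frac{9m}2(t-t_k)$. Meanwhile $\Theta$ increases by at most $4m(t-t_k)$.

In both cases $V(t)\le V(t_k)-(t-t_k)/(10m)$. Thus $V$ satisfies (9) with $L=V_*$ and $\alpha=1/(10m)$. The set
$$\mathcal G=\mathcal S\cap\{V\le V_*\}$$
is therefore invariant and is reached in finite time. It is a neighborhood of the origin because $V<V_*$ at $x=0$. By (13), on $\mathcal G$,
$$|x_n|\le3\sqrt m,\qquad|x_{n-j}|\le\bigl(170m^{3/2}/\mu\bigr)^j.\tag{20}$$
If $\vartheta\ge1/2$, these bounds and $|u|\le1$ imply (18), so $\mathcal F_\vartheta=\mathcal G$ serves.

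*Step 3: small perturbations lead to the linear region.* Let $0\le\vartheta<1/2$. Define
$$\nu=\max\{|s|,|p|/2\},\qquad\Omega_a=\{x:\ \Theta=\Theta_0,\ \nu\le a\},\quad0<a\le1.$$
These sets are compact neighborhoods of the origin and shrink to it as $a\to0$. By (13), $|x_n|\le|s|+|w|\le3\sqrt m\,\nu$, so $\Omega_1\subset\mathcal S$.

In $\mathcal S$, (14) gives $|\dot w|\le1/4$. Since $\mu>1/2$, (7) gives
$$|s(t)|\le\max\{|s_k|,1\}-\tfrac14(t-t_k).$$
So $|s|\le1$ is attained and kept. From then on, (15) forces $\Theta$ to reach $\Theta_0$ and stay there. Hence $\Omega_1$ is invariant and is reached in finite time. In $\Omega_1$ we have $\dot\Theta=0$, and (16), (17) give
$$\Theta_0\frac d{dt}|p|^2\le s^2-|p|^2,\qquad|\dot w|\le\frac{5m^{3/2}\nu}{\Theta_0}=\frac5{36}\nu.\tag{21}$$

*Step 4: contraction in the linear region.* Let $0<a\le1$ with $a\ge2\vartheta$, and let $x(t_k)\in\Omega_a$. Denote by $\bar\nu$ and $\bar s$ the maxima of $\nu$ and $|s|$ on $[t_k,t_{k+1}]$. On this interval, (7) and (21) give
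$$|s(t)|\le a-\left(\frac a2-\frac5{36}\bar\nu\right)(t-t_k),\qquad|p(t)|\le\max\{2a,\bar s\}.$$
These inequalities first yield $\bar\nu\le a+5\bar\nu/36$, that is, $\bar\nu\le36a/31$. The bracket is then positive, so they also yield $|s|\le a$ and $|p|\le2a$. Therefore $\Omega_a$ is invariant.

Inside $\Omega_a$, apply (7) at the level $3a/4$. Since $3a/4-\vartheta-5a/36\ge a/9$,
$$|s(t)|\le\max\{|s_k|,3a/4\}-\frac a9(t-t_k).$$
Thus $|s|\le3a/4$ is attained in finite time and kept. After a further time $\Theta_0$, (21) gives
$$|p|^2\le4a^2e^{-1}+\frac{9a^2}{16}<\left(\frac{3a}2\right)^2.$$
So every solution passes from $\Omega_a$ to $\Omega_{3a/4}$ in finite time and stays there.

If $\vartheta>0$, finitely many repetitions lead into $\mathcal F_\vartheta=\Omega_{2\vartheta}$. On this set,
$$|u|\le2\vartheta,\qquad |x_n|\le6\sqrt m\,\vartheta,\qquad |x_{n-j}|\le2\vartheta(72m^{3/2})^j,$$
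which implies (18). If $\vartheta=0$, every $\Omega_a$ is invariant and is reached in finite time, which is global asymptotic stability. ∎

**Corollary 1.** Let $m=n-1\ge1$. The PPPS is solved by (12), with final sets reached in finite time, if
$$\varepsilon\ge2\bigl(170m^{3/2}\bigr)^mB_m(\bar\delta).$$
It has no solution if
$$\varepsilon<\tfrac12(4m)^{-m}B_m(\bar\delta).$$

*Proof.* The function $B_m$ is continuous and strictly increasing in $\vartheta$. Apply Theorems 3 and 1 with $j=m$ to each $\vartheta\in(0,\bar\delta)$. ∎

Together with Theorem 2, this proves (2).

**Remark 5.** Corollary 1 bounds from both sides the three tuning tasks posed in [1].

- *Width.* The corollary gives the smallest $\varepsilon$ up to a factor depending only on $n$.
- *Period.* Since $B_m$ is proportional to $\tau^n$, the sufficient and the necessary periods differ by a factor of at most $680m^{5/2}$, whatever the plant parameters.
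- *Capacity.* For either constant $K$ of the corollary, put $\lambda=(h/g_1)(Kh\bar\delta/\varepsilon)^{1/m}$. Then $\varepsilon\ge KB_m(\bar\delta)$ is equivalent to $\lambda<1$ and $c\ge\bar\delta/(1-\lambda)$.

**Remark 6.** Controller (12) has the three properties that [1] asks of an adaptive sliding-mode design. It is continuous, and its output tends to zero in the absence of perturbations, so there is no discretization chattering. The width can be predefined through Corollary 1. The effort is eventually at most twice the *actual* perturbation bound. In addition, by Theorem 1, the worst-case ultimate bound of each coordinate is within a factor depending only on $n$ of that of any causal controller that knows this bound.

**Remark 7.** For large perturbations, $g_1$ need not be known. Suppose that $g_2$ replaces $g_1$ in (4). Then $(g_1/g_2)(t-t_k)\le\gamma\le1$ in Lemma 1. So (8), and (7) with $a=1$, hold with the rate $\mu g_1/g_2$ in place of $\mu$. Steps 1 and 2 apply with the same replacement. Returning (20) to the original units shows that (18) still holds for $c/2\le\vartheta<c$.

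## 5 Numerical Results

The following values are evaluations of the formulas above, not simulations. They use the data of [1, Section 5.2]: $\varepsilon=0.01$, $c=5$, $\bar\delta=4.4$, $g_1=1$ and $g_2=1.5$.

| Condition for $n=1$ | Bound on $\tau$ |
|---|---|
| As printed in [1] | $1.38\times10^{-4}$ |
| Inequality (1) | $1.85\times10^{-4}$ |
| Exact limit of the barrier law, (6) | $9.14\times10^{-4}$ |
| Exact limit over all controllers, (10) | $1.52\times10^{-3}$ |

For a second-order plant with the same data, Proposition 2 gives $\varepsilon_-=75.9\,\tau^2$ and $\varepsilon_+=101.25\,\tau^2$. The PPPS is then solvable for $\tau\le9.9\times10^{-3}$ and unsolvable for $\tau\ge1.15\times10^{-2}$.

## 6 Conclusions

For integrator chains with noise-free state samples, the relation between width, sampling period and actuator capacity has been determined exactly for $n=1$, and up to factors depending only on $n$ in general. The quadratic restriction on the period found in [1] comes from the barrier law, and another feedback avoids it. Each additional integrator multiplies the attainable width by a time of order $g_2\tau c/\bigl(g_1(c-\bar\delta)\bigr)$. One static feedback attains this order without knowing the perturbation bound.

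The constants of Theorem 3 are conservative. The exact constants for $n\ge2$, apart from the limit in Proposition 2, remain undetermined, and measurement noise has not been treated.
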